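# A Necessary and Sufficient Condition for $L^q$ Convergence of a Class of Robbins–Monro Processes with Weak Drift

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines when all Robbins–Monro (RM) processes with given bounds on the drift, the bias and the noise converge in $L^q$. The restoring drift may be much weaker than linear, and the errors need not be summable.

Let $H\neq\{0\}$ be a real separable Hilbert space. The steps always satisfy

$$a_n\ge 0,\qquad a_n\to0,\qquad t_n:=\sum_{i<n}a_i\to\infty. \tag{1.1}$$

We call a nonnegative sequence $\{v_n\}$ *negligible* if, for each $T>0$,

$$\lim_{n\to\infty}\ \sup\Big\{\sum_{i=n}^m v_i:\ m\ge n,\ t_{m+1}-t_n\le T\Big\}=0. \tag{1.2}$$

Watanabe [13] extended the lemmas of Derman and Sacks [1] and Venter [11] to errors of this kind, and deduced the following theorem.

**Theorem A** ([13]). *Let $X_{n+1}=X_n-a_n\{M_n(X_n)+\xi_n\}$ be an adapted process in $H$ with $X_1$ constant. Suppose*

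(i) *$\|M(x)\|\le K(1+\|x\|)$, and for each $\varepsilon>0$ there is $\lambda>0$ with $\langle x,M(x)\rangle\ge\lambda(1+\|x\|^2)$ for $\|x\|\ge\varepsilon$,*

(ii) *$\|M_n(x)-M(x)\|\le\beta_n(1+\|x\|)$, $\|E[\xi_n|\mathcal F_n]\|\le\gamma_n(1+\|X_n\|)$ and $E[\|\xi_n\|^2|\mathcal F_n]\le\delta_n(1+\|X_n\|^2)$,*

(iii) *$\{a_n\beta_n\}$, $\{a_n\gamma_n\}$ and $\{a_n^2\delta_n\}$ are negligible.*

*Then $E\|X_n\|^2\to0$.*

As noted in [13], the linear drift in (i) is a stronger requirement than the usual one. Weak drifts are classical when the errors are summable, and one then obtains almost sure convergence ([3], [10], [4]). Among more recent results, Lauand and Meyn [6] prove moment bounds for slowly decreasing steps and a drift of linear order. Liu, Xie and Zhang [7] prove convergence to a bounded set for almost supermartingales with a non-summable error, a linear drift and square-summable relative increments. For noise with $p$ moments there is the following result.

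**Theorem B** ([8]). *Consider an RM process in $\mathbb R^d$ whose mean field is Lipschitz and decreases a smooth Lyapunov function of quadratic growth at an exponential rate. Let the noise be a martingale difference with conditional $p$-th moment $O(1+\|X_n\|^p)$, $p>1$. If $\{a_n\}$ is nonincreasing and $\sum a_n^p<\infty$, then the process converges almost surely.*

The same paper treats nonexpansive maps, again with $\sum a_n^p<\infty$. For a weak drift together with non-summable errors, the closest result known to us is the boundedness theorem of Pemantle and Rosenthal.

**Theorem C** ([9]). *Let $\{Y_n\}$ be real and adapted, with $Y_0\le J$. Suppose $E[Y_{n+1}-Y_n|\mathcal F_n]\le-a<0$ on $\{Y_n>J\}$ and $E[|Y_{n+1}-Y_n|^p|\mathcal F_n]\le V$, where $p>2$. Then $\sup_nE(Y_n^+)^q<\infty$ for $0<q<p-1$, and this range of $q$ is sharp.*

We replace the drift condition of Theorem A by

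$$\langle x,M(x)\rangle\ge\lambda\,(1+\|x\|)^2/\tau(\|x\|)\qquad(\|x\|\ge\varepsilon),$$

where $\tau\ge1$ is any nondecreasing function with a doubling property. The noise has $p>1$ moments. The growth of $M$, of the bias and of the noise is restricted in terms of $\tau$ by A2 and A3 of Section 4. For every $0\le q\le p$, our Theorem gives a condition on the steps and the error bounds which is necessary and sufficient for all processes of this class to converge in $L^q$. Here $L^0$ convergence means convergence in probability.

Theorem A is contained in the case $\tau\equiv1$, $p=q=2$. Within the class A2–A3 we also obtain the following.

1. If the errors are only known to be negligible and $q<p$, convergence is guaranteed exactly when $\int_1^\infty\tau(r)r^{q-p-1}dr<\infty$. Thus for $\tau(r)=(1+r)^\beta$, $\beta>0$, and $p\ge2$, the mean-square conclusion of Theorem A persists exactly when $p>2+\beta$.
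2. For $p=2$ and negligible errors, a drift $\langle x,M(x)\rangle\ge\lambda(\log\|x\|)^b$ at infinity guarantees convergence in probability if $b>1$, but not if $b=1$.
3. For $p=q=2$ and unbounded $\tau$, mean-square convergence of the whole class requires $\sum a_n^2\delta_n<\infty$. So with second moments alone, the linear drift of Theorem A cannot be weakened on this scale.

Necessity always refers to the whole class, not to an individual process. We make no assertion about almost sure convergence.

## 2. Fundamental lemmas

Fix $p>1$ and $0\le q\le p$. A *profile* is a nondecreasing function $\tau:[0,\infty)\to[1,\infty)$ such that, for some $L\ge1$,

$$\tau(2r+2)\le L\,\tau(r)\qquad(r\ge0). \tag{2.1}$$

Fix a profile and put $g=1/\tau$. For $z>0$ and $s\ge0$ define $R(z,s)\ge z$ by

$$\int_z^{R(z,s)}\tau(u)\,\frac{du}{u}=s. \tag{2.2}$$

The motion $\dot r=-rg(r)$ takes time $s$ to descend from $R(z,s)$ to $z$. Define

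$$k(s)=\sup_{z\ge1}\frac{z^q}{R(z,s)^p}. \tag{2.3}$$

Our basic condition on a nonnegative sequence $\{w_n\}$ is

$$\lim_{N\to\infty}\ \limsup_{n\to\infty}\ \sum_{i=N}^{n-1}w_i\,k\big(c(t_n-t_{i+1})\big)=0\qquad\text{for each }c>0. \tag{2.4}$$

The first two lemmas take the place of Lemma 3 of [13].

**Lemma 1.** *Let $\{S_n\}_{n\ge N_0}$ be nonnegative and adapted to $\{\mathcal F_n\}$, with $ES_{N_0}^p<\infty$. Let $c>0$ and $w_n\ge0$ be constants. Suppose that, for $n\ge N_0$, $ca_n\le1/2$ and*

$$E[S_{n+1}^p|\mathcal F_n]\le\big(1-ca_ng(S_n)\big)S_n^p+w_n. \tag{2.5}$$

*Put $c'=c/(pL)$. Then, for $z>0$ and $N_0\le N<n$,*

$$P(S_n\ge z)\le\frac{ES_N^p}{R(z,c'(t_n-t_N))^p}+\sum_{i=N}^{n-1}\frac{w_i}{R(z,c'(t_n-t_{i+1}))^p}. \tag{2.6}$$

**Lemma 2.** *In Lemma 1, suppose that $\{w_n\}$ satisfies (2.4). If $q<p$, or if $q=p$ and $\tau$ is bounded, then $S_n\to0$ in $L^q$.*

The next lemma locates (2.4) between summability and negligibility.

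**Lemma 3.** (i) *A summable nonnegative sequence satisfies (2.4), and a sequence satisfying (2.4) is negligible. If $q=p$ and $\tau$ is unbounded, (2.4) is equivalent to summability.*

(ii) *All negligible sequences satisfy (2.4) if and only if*

$$\int_1^\infty\tau(r)\,r^{q-p-1}\,dr<\infty\ \ (\text{when }q<p),\qquad \sup_r\tau(r)<\infty\ \ (\text{when }q=p). \tag{2.7}$$

(iii) *If (2.7) fails, there are nonincreasing steps satisfying (1.1) for which $w_n=a_n^p$ violates (2.4).*

The last two lemmas serve to bring an RM process into the form (2.5). Terms carrying the factor $1_{p>2}$ are omitted when $p\le2$.

**Lemma 4.** *There are constants $\rho_*\in(0,1/4]$ and $C_0>0$, and a $C^2$ function $\psi$ on $[0,\infty)$ with*

$$L^{-1}(1+r)g(r)\le\psi(r)\le(1+r)g(r), \tag{2.8}$$

*such that the following holds for all $0\le\rho\le\rho_*$ and $A>0$. The function $\sigma(r)=r-\rho\psi(r)-A$ satisfies $1/2\le\sigma'\le2$. If $f(x)=\sigma(\|x\|)^+$, then $F=f^p$ is continuously differentiable on $H$, $\|\nabla F(x)\|\le2p\|x\|^{p-1}$, and*

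$$F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+C_0\big(\|y\|^p+1_{p>2}\,f(x)^{p-2}\|y\|^2\big). \tag{2.9}$$

**Lemma 5.** *Let $\{v_n\}$ be negligible and $\mu>0$. If $\rho_1=0$ and $\rho_{n+1}=(\rho_n+v_n-\mu a_n)^+$, then $\rho_n\to0$.*

**Remark 1.** Several ideas used below have earlier sources.

- Time-dependent concave transforms of a Lyapunov function, as in the proof of Lemma 1, are used for subgeometric Markov chains in [2].
- The truncated norm $(\|x\|-A)^+$ belongs to Dvoretzky's method [3] and is used in [13]. Related truncations appear in [7] and [8].
- The correction $\rho\psi$ is an instance of the perturbed Lyapunov function method [5].

## 3. Proof of Lemmas

Since $\tau$ is nondecreasing,

$$\tau(z)\log\frac rz\le\int_z^r\tau(u)\frac{du}u\le\tau(r)\log\frac rz\qquad(0<z\le r). \tag{3.1}$$

We first collect the properties of $k$. Write $\tau_\infty=\sup\tau\le\infty$.

**Lemma 3.0.** (i) *$k$ is nonincreasing and $e^{-ps}\le k(s)\le1$.*

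(ii) *If $q=p$, then $k(s)=\exp(-ps/\tau_\infty)$.*

(iii) *If $q<p$, then $k(s)\le R(1,s)^{q-p}\to0$ as $s\to\infty$. Moreover $k(s)\ge e^{-p}z^{q-p}$ whenever $z\ge1$ and $\tau(z)\ge s$.*

(iv) *$k$ is integrable on $[0,\infty)$ if and only if (2.7) holds.*

(v) *If $0<q<p$ and $\theta=q/(2p)$, then*

$$\int_1^\infty\frac{z^{q-1}}{R(z,s)^p}\,dz\le\frac{1+\theta^{-1}}{p-q}\,k(\theta s).$$

*Proof.* The function $R$ increases in both variables, and (3.1) gives $ze^{s/\tau_\infty}\le R(z,s)\le ze^{s/\tau(z)}$. This proves (i), (ii) and the lower bound in (iii). The upper bound follows from $z^qR(z,s)^{-p}\le R(z,s)^{q-p}$, and $R(1,s)\to\infty$ by (2.2).

For $q=p$, (iv) follows from (ii). For $q<p$, (iii) gives

$$e^{-p}(p-q)\int_1^\infty1_{\{\tau(z)\ge s\}}z^{q-p-1}dz\le k(s)\le R(1,s)^{q-p}.$$

Integrate in $s$, substituting $r=R(1,s)$ on the right. Both outer integrals are positive multiples of the integral in (2.7). This proves (iv).

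For (v), fix $z\ge1$ and write $R=R(z,s)$, $\Delta=\log(R/z)$ and $k_*=k(\theta s)$. By (3.1), $s\le\tau(R)\Delta$, and hence $R(R,\theta s)\le Re^{\theta\Delta}$. Using the point $R$ in (2.3), we get $k_*\ge R^{q-p}e^{-q\Delta/2}$. Therefore

$$z^qR^{-p}=R^{q-p}e^{-q\Delta}\le k_*e^{-q\Delta/2}\le k_*. \tag{3.2}$$

Put $y=k_*z^{p-q}$. By (3.2), $e^{-p\Delta}=z^pR^{-p}\le y$, so $e^{-q\Delta/2}\le y^\theta$. Also $z^qR^{-p}\le z^{q-p}=k_*/y$. Using (3.2) again,

$$z^qR^{-p}\le k_*\min\{y^\theta,y^{-1}\}.$$

Integration against $dz/z=dy/((p-q)y)$ gives (v). ∎

**Proof of Lemma 1.** For $N\le i\le n$ put

$$R_i=R(z,c'(t_n-t_i)),\qquad V_i=\min\{1,(S_i/R_i)^p\}.$$

By (2.2) and (3.1),

$$\log(R_i/R_{i+1})\le c'a_ig(R_{i+1})<\log2.$$

Hence $g(R_{i+1})\le Lg(R_i)$ by (2.1), and so

$$(R_{i+1}/R_i)^p\ge\exp(-ca_ig(R_i))\ge1-ca_ig(R_i). \tag{3.3}$$

On $\{S_i\ge R_i\}$ we have $E[V_{i+1}|\mathcal F_i]\le1=V_i$. On $\{S_i<R_i\}$ we have $g(S_i)\ge g(R_i)$, so (2.5) and (3.3) give

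$$E[V_{i+1}|\mathcal F_i]\le\frac{(1-ca_ig(R_i))S_i^p+w_i}{R_{i+1}^p}\le V_i+\frac{w_i}{R_{i+1}^p}.$$

Take expectations and sum over $i$. Since $R_n=z$, we have $P(S_n\ge z)\le EV_n$, and (2.6) follows. ∎

**Proof of Lemma 2.** For $b>0$ put

$$Q_{N,n}(b)=k(b(t_n-t_N))\,ES_N^p+\sum_{i=N}^{n-1}w_i\,k(b(t_n-t_{i+1})).$$

Here $ES_N^p<\infty$ by (2.5), and $k(s)\to0$ in the cases considered. So (2.4) gives

$$\lim_{N\to\infty}\limsup_{n\to\infty}Q_{N,n}(b)=0. \tag{3.4}$$

Let $0<z\le1$. Since $\tau(zu)\le\tau(u)$, (2.2) implies $R(z,s)\ge zR(1,s)$, and hence $R(z,s)^{-p}\le z^{-p}k(s)$. Lemma 1 now gives $P(S_n\ge z)\le z^{-p}Q_{N,n}(c')$. This settles $q=0$.

If $0<q<p$, Lemma 1 and Lemma 3.0(v) give

$$
\begin{aligned}
ES_n^q&\le z^q+P(S_n\ge z)+q\int_1^\infty y^{q-1}P(S_n\ge y)\,dy\\
&\le z^q+z^{-p}Q_{N,n}(c')+\frac{q(1+\theta^{-1})}{p-q}\,Q_{N,n}(\theta c').
\end{aligned}
$$

Apply (3.4) and let $z\downarrow0$.

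If $q=p$ and $\tau_\infty<\infty$, then $ES_{n+1}^p\le\exp(-ca_n/\tau_\infty)ES_n^p+w_n$. By Lemma 3.0(ii), iteration gives $ES_n^p\le Q_{N,n}(c/p)$, and (3.4) applies again. ∎

**Proof of Lemma 3.** (i) Summability implies (2.4) because $k\le1$. If $N\le n\le m$ and $t_{m+1}-t_n\le T$, Lemma 3.0(i) gives

$$\sum_{i=n}^mw_i\le e^{pT}\sum_{i=N}^mw_i\,k(t_{m+1}-t_{i+1}).$$

Thus (2.4) implies (1.2). If $q=p$ and $\tau$ is unbounded, then $k\equiv1$, which gives the last assertion.

(ii) Suppose (2.7) holds and $\{w_n\}$ is negligible. Then $\sum_{j\ge0}k(cj)<\infty$ by Lemma 3.0. Let $\eta_N$ be the supremum of $\sum_{i=l}^mw_i$ over $N\le l\le m$ with $t_{m+1}-t_l\le2$. Then $\eta_N\to0$.

Take $N$ so large that $a_i\le1$ for $i\ge N$, and group the indices in (2.4) by the integer part of $t_n-t_{i+1}$. Each group is an interval whose steps sum to at most 2. The sum in (2.4) is therefore at most $\eta_N\sum_jk(cj)$, and (2.4) holds.

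Suppose (2.7) fails, so that $\int_0^\infty k=\infty$. Monotonicity of $k$ gives

$$\sum_{i=N}^{n-1}a_i\,k(t_n-t_{i+1})\ge\int_0^{t_n-t_N}k(s)\,ds. \tag{3.5}$$

Divide the positive integers into consecutive blocks $[N_j,N_{j+1})$ so long that the right side of (3.5) for the $j$-th block is at least $j$. Put $w_i=a_i/j$ on that block. This sequence is negligible. With $c=1$ and $n=N_{j+1}$, the sum in (2.4) is at least 1 whenever $N\le N_j$. So (2.4) fails.

(iii) Put $a_i=1/j$ on the $j$-th block, and make the block so long that the right side of (3.5) is at least $j^{p-1}$. The steps of each block sum to at least 1, so (1.1) holds. The preceding argument applies to $w_i=a_i^p$. ∎

**Proof of Lemma 4.** Take a smooth $\chi\ge0$ supported in $[1,2]$ with integral 1, and put

$$\psi(r)=\int_0^\infty\chi\Big(\frac u{1+r}\Big)g(u)\,du.$$

Only $1+r\le u\le2+2r$ contributes, so (2.1) gives (2.8). Below, $C$ denotes constants depending only on $p$ and $\chi$. Since $0<g\le1$, differentiation under the integral gives $|\psi'|\le C$ and $|\psi''(r)|\le C/(1+r)$. Choose $\rho_*\in(0,1/4]$ with $\rho_*\sup|\psi'|\le1/2$. Then $1/2\le\sigma'\le2$, the function $f$ is 2-Lipschitz, and $f(x)\le\|x\|$.

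The function $F$ vanishes near 0 and is continuously differentiable, with

$$\nabla F=pf^{p-1}\phi,\qquad\phi(x)=\sigma'(\|x\|)\,x/\|x\|,\qquad\phi(0)=0.$$

We have $\|\phi\|\le2$, and the derivative of $\phi$ at $x\ne0$ has norm at most $C/\|x\|$. Treating $\|y\|\le\|x\|/2$ and $\|y\|>\|x\|/2$ separately, we get $\|\phi(x+y)-\phi(x)\|\le C\min\{1,\|y\|/\|x\|\}$. Hence

$$\|\nabla F(x+y)-\nabla F(x)\|\le2p\,|f(x+y)^{p-1}-f(x)^{p-1}|+Cf(x)^{p-1}\min\{1,\|y\|/\|x\|\},$$

where the last term is absent if $x=0$.

If $p\le2$, both terms are at most $C\|y\|^{p-1}$, because $\min\{1,u\}\le u^{p-1}$. If $p>2$, both are at most $C(\|y\|^{p-1}+f(x)^{p-2}\|y\|)$. Integration along the segment from $x$ to $x+y$ gives (2.9). ∎

**Proof of Lemma 5.** Let $0<\eta\le\mu/2$. Choose $N$ such that $a_i\le1$ for $i\ge N$, and such that $\sum_{i=l}^mv_i\le\eta$ whenever $N\le l\le m$ and $t_{m+1}-t_l\le2$.

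For $N\le j\le n$, cut $[j,n)$ into intervals whose steps sum to a number in $[1,2]$, and at most one remaining interval with sum below 1. This gives $\sum_{i=j}^{n-1}v_i\le\eta(1+t_n-t_j)$. Iterating the recursion back to $N$, we obtain

$$
\begin{aligned}
\rho_n&=\max\Big\{\rho_N+\sum_{i=N}^{n-1}(v_i-\mu a_i),\ \max_{N<j\le n}\sum_{i=j}^{n-1}(v_i-\mu a_i)\Big\}\\
&\le\max\Big\{\rho_N+\eta-\frac\mu2(t_n-t_N),\ \eta\Big\}.
\end{aligned}
$$

Thus $\limsup\rho_n\le\eta$, and $\eta$ can be taken arbitrarily small. ∎

## 4. An application to RM processes

Let $\{\mathcal F_n\}$ be a filtration and $M:H\to H$ a Borel map. Consider the process

$$X_{n+1}=X_n-a_n\{M(X_n)+B_n+Z_n\},\qquad r_n:=\|X_n\|. \tag{4.1}$$

Here $X_1$ is $\mathcal F_1$-measurable with $E\|X_1\|^p<\infty$. The bias $B_n$ is $\mathcal F_n$-measurable and the noise $Z_n$ is $\mathcal F_{n+1}$-measurable. Inequalities between random variables hold almost surely, and $K$ is a positive constant.

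**A1.** The steps satisfy (1.1), $\tau=1/g$ is a profile, and $p>1$. The sequences $\{\gamma_n\}$ and $\{\delta_n\}$ are nonnegative and deterministic. Put

$$w_n=a_n^p\delta_n,\qquad\kappa_n=w_n+1_{p>2}\,a_n^{1-\nu}w_n^{\nu},\qquad\nu=\frac1{p-1}.$$

**A2.** (i) $\|M(x)\|^2\le K\{\langle x,M(x)\rangle+(1+\|x\|)^2g(\|x\|)\}$ for $x\in H$.

(ii) For each $\varepsilon>0$ there is $\lambda>0$ such that $\langle x,M(x)\rangle\ge\lambda(1+\|x\|)^2g(\|x\|)$ for $\|x\|\ge\varepsilon$.

**A3.** (i) $\|B_n\|\le\gamma_n(1+r_n)g(r_n)$.

(ii) $E[Z_n|\mathcal F_n]=0$ and $E[\|Z_n\|^p|\mathcal F_n]\le\delta_n\{1+r_n^pg(r_n)\}$.

(iii) If $p>2$, also $a_n^2E[\|Z_n\|^2|\mathcal F_n]\le K\kappa_n(1+r_n)^2g(r_n)$.

Fix the data in A1. We call (4.1) *admissible* if A2 and A3 hold for some $K$. The probability space, $M$, $X_1$, $\{B_n\}$ and $\{Z_n\}$ are otherwise arbitrary.

**Remark 2.** A2(i) implies $\|M(x)\|\le(K+1)(1+\|x\|)$. Conversely, given A2(ii), linear growth implies A2(i) if $\tau$ is bounded, or if $\|x\|\|M(x)\|\le C\langle x,M(x)\rangle$ for $\|x\|\ge1$. The latter always holds in dimension one.

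If $p>2$ and $\delta_n$ is a positive constant, then $\kappa_n$ is of the order $a_n^2$. So martingale differences with uniformly bounded conditional $p$-th moments satisfy A3(ii) and (iii), with constant $\delta_n$, whenever

$$p\le2\qquad\text{or}\qquad\sup_r\ \tau(r)/(1+r)^2<\infty. \tag{4.2}$$

**Theorem.** *Assume A1 and let $0\le q\le p$. The following are equivalent.*

(a) *Every admissible process converges to 0 in $L^q$.*

(b) *$\{a_n\gamma_n\}$ is negligible and, for each $c>0$,*

$$\lim_{N\to\infty}\ \limsup_{n\to\infty}\ \sum_{i=N}^{n-1}a_i^p\delta_i\,k\big(c(t_n-t_{i+1})\big)=0. \tag{4.3}$$

*If (4.3) fails and (4.2) holds, then (a) fails already for a process with $M(x)=\lambda g(\|x\|)x$ for some $\lambda>0$, with $B_n=0$, and with independent symmetric $Z_n$.*

**Proof.** We begin with (b) ⇒ (a). By Remark 2, A3 and induction, $Er_n^p<\infty$ for all $n$. By Lemma 3(i), $\{w_n\}$ is negligible. By Hölder's inequality, so is $\{\kappa_n\}$.

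*Step 1: a corrected distance.* Fix $0<\varepsilon\le1$, and take $\lambda\in(0,1]$ for which A2(ii) holds on $\|x\|\ge\varepsilon/2$. With $\psi,\rho_*,C_0$ from Lemma 4, put

$$C_1=(C_0+1)L(6^{p-1}+6K),$$

$$\rho_1=0,\qquad\rho_{n+1}=\Big(\rho_n+2La_n\gamma_n+C_1\kappa_n-\frac\lambda8a_n\Big)^+. \tag{4.4}$$

Lemma 5 gives $\rho_n\to0$. Negligible sequences tend to 0, so there is $N_0$ such that, for $n\ge N_0$,

$$\rho_n\le\rho_*,\qquad(K+1)a_n+a_n\gamma_n\le\varepsilon/8,\qquad K(1+\lambda)a_n\le\lambda. \tag{4.5}$$

From now on $n\ge N_0$. Define

$$\sigma_n(r)=r-\rho_n\psi(r)-\varepsilon,\qquad Y_n=X_n-a_n\{M(X_n)+B_n\},$$

$$S_n=\sigma_n(r_n)^+,\qquad U_n=\sigma_{n+1}(\|Y_n\|)^+.$$

By (4.5), $\|Y_n-X_n\|\le\varepsilon(1+r_n)/8$. Since $\rho_*\psi(r)\le(1+r)/4$ and $\sigma_{n+1}$ is 2-Lipschitz, we have $S_n\ge(3r_n-5)/4$ and $U_n\ge(1+r_n)/2-2$. Consequently

$$S_n\le r_n\le2S_n+2,\qquad1+r_n\le6\max\{1,U_n\}. \tag{4.6}$$

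*Step 2: the drift and the bias.* Put $c=\lambda/(16L^2)$ and $d_n=(\lambda a_n/16+C_1\kappa_n)\psi(r_n)$. We claim that

$$U_n^p+d_nU_n^{p-1}\le\big(1-ca_ng(S_n)\big)S_n^p. \tag{4.7}$$

This is clear if $U_n=0$. If $U_n>0$, then $\|Y_n\|>\varepsilon$, which forces $r_n\ge\varepsilon/2$. Write $r=r_n$. By A2 and (4.5),

$$
\begin{aligned}
\|X_n-a_nM(X_n)\|^2&\le r^2-a_n(2-Ka_n)\langle X_n,M(X_n)\rangle+Ka_n^2(1+r)^2g(r)\\
&\le r^2-\lambda a_n(1+r)^2g(r).
\end{aligned}
$$

The inequality $\sqrt{r^2-u}\le r-u/(2r)$ and (2.8) give

$$\|X_n-a_nM(X_n)\|\le r-\tfrac\lambda2a_n\psi(r).$$

Also $a_n\|B_n\|\le La_n\gamma_n\psi(r)$. Using $1/2\le\sigma_{n+1}'\le2$ and then (4.4), we obtain

$$
\begin{aligned}
U_n&\le\sigma_{n+1}(r)-\tfrac\lambda4a_n\psi(r)+2La_n\gamma_n\psi(r)\\
&\le\sigma_n(r)-\big(\tfrac\lambda8a_n+C_1\kappa_n\big)\psi(r).
\end{aligned}
$$

By (2.1), (2.8) and (4.6), $\psi(r)\ge L^{-2}S_ng(S_n)$. Hence $U_n+d_n\le(1-ca_ng(S_n))S_n$. Taking $p$-th powers gives (4.7). In particular $U_n\le S_n$ in all cases.

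*Step 3: the noise.* Put

$$J_n=\|a_nZ_n\|^p+1_{p>2}\,U_n^{p-2}\|a_nZ_n\|^2.$$

We claim that, for a constant $C_2$ independent of $n$,

$$(C_0+1)E[J_n|\mathcal F_n]\le d_nU_n^{p-1}+C_2w_n. \tag{4.8}$$

By A3,

$$E[J_n|\mathcal F_n]\le w_n+w_nr_n^pg(r_n)+1_{p>2}\,K\kappa_n(1+r_n)^2g(r_n)U_n^{p-2}.$$

If $U_n\ge1$, then (2.8), (4.6) and $w_n\le\kappa_n$ bound the right side by

$$w_n+L(6^{p-1}+6K)\kappa_n\psi(r_n)U_n^{p-1}.$$

So (4.8) follows from the choice of $C_1$.

If $U_n<1$, then $r_n\le5$. Since $(p-1)(1-\nu)=p-2$, the right side is at most

$$(1+6^p+36K)w_n+1_{p>2}\,36K\,(a_nU_n^{p-1})^{1-\nu}w_n^\nu.$$

For any $\eta>0$, Young's inequality bounds the last term by $\eta a_nU_n^{p-1}+C_\eta w_n$. In this case $d_n\ge\lambda g(5)a_n/(16L)$, so a small fixed $\eta$ gives (4.8).

Let $A\ge0$. Apply (2.9) with $\rho=\rho_{n+1}$, threshold $\varepsilon+A$, $x=Y_n$ and $y=-a_nZ_n$. The linear term is integrable by Hölder's inequality and has conditional mean zero. Thus

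$$E\big[((S_{n+1}-A)^+)^p\,\big|\,\mathcal F_n\big]\le((U_n-A)^+)^p+C_0E[J_n|\mathcal F_n]. \tag{4.9}$$

Taking $A=0$ and using (4.7) and (4.8), we arrive at

$$E[S_{n+1}^p+J_n|\mathcal F_n]\le\big(1-ca_ng(S_n)\big)S_n^p+C_2w_n. \tag{4.10}$$

*Step 4: convergence.* By (4.10) and Lemma 2, $S_n\to0$ in $L^q$, except possibly when $q=p$ and $\tau$ is unbounded.

In that remaining case $\sum w_n<\infty$ by Lemma 3(i). Lemmas 3(i) and 2 with $q=0$ show that $S_n\to0$ in probability, and (4.10) gives $\sum EJ_n<\infty$. From (4.9) and $U_n\le S_n$,

$$E((S_n-A)^+)^p\le E((S_N-A)^+)^p+C_0\sum_{i\ge N}EJ_i\qquad(n\ge N\ge N_0).$$

Since $E\min\{S_n,A\}^p\to0$, it follows that

$$\limsup_{n\to\infty}ES_n^p\le2^p\Big\{E((S_N-A)^+)^p+C_0\sum_{i\ge N}EJ_i\Big\}.$$

Letting $A\to\infty$ and then $N\to\infty$ gives $ES_n^p\to0$.

Finally, $r_n\le S_n+\varepsilon+\rho_n(1+r_n)$, so $r_n\le\frac43(S_n+\varepsilon+\rho_n)$. Since $\varepsilon$ is arbitrary, (a) follows.

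We turn to (a) ⇒ (b). Fix a unit vector $\hat e\in H$. We use $X_1=0$ and $M(x)=\lambda g(\|x\|)x$, which satisfies A2 for every $\lambda>0$.

*Step 5: necessity of the condition on the bias.* This part is of the same type as the known necessary conditions for deterministic errors [12]. Take $\lambda=1$, $Z_n=0$, and $N$ with $a_n\le1$ for $n\ge N$. Put $B_n=0$ for $n<N$, and $B_n=-\gamma_n(1+r_n)g(r_n)\hat e$ for $n\ge N$. This deterministic process is admissible, $X_n=r_n\hat e$, and

$$r_{n+1}=(1-a_ng(r_n))r_n+a_n\gamma_n(1+r_n)g(r_n)\qquad(n\ge N).$$

By (a), $r_n\to0$. So $g(1)a_n\gamma_n\le r_{n+1}-r_n+a_nr_n$ for large $n$. For such $n$ and $t_{m+1}-t_n\le T$, summation gives

$$g(1)\sum_{i=n}^ma_i\gamma_i\le(1+T)\sup_{i\ge n}r_i.$$

Hence $\{a_n\gamma_n\}$ is negligible.

*Step 6: necessity of (4.3).* We time rare jumps so that their effects are all still present at one instant. This idea is taken from the second example in Section 3 of [9].

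Suppose (4.3) fails for some $c>0$, and put $\lambda=c/2$. There are $\eta\in(0,1/2]$ and integers $N_1<N_2<\cdots$ such that $\lambda a_i\le1/2$ for $i\ge N_1$ and

$$\sum_{N_j\le i<N_{j+1}}w_i\,k\big(c(t_{N_{j+1}}-t_{i+1})\big)>\eta\qquad(j\ge1).$$

Consider one block $I=[N_j,n)$, where $n=N_{j+1}$. By (2.3) we can choose $z_i\ge1$ for $i\in I$ such that, with $R_i=R(z_i,c(t_n-t_{i+1}))$,

$$\sum_{i\in I}w_iz_i^qR_i^{-p}>\eta.$$

Put $\pi_i=w_iR_i^{-p}$ if these numbers sum to at most $1/2$. Otherwise multiply them by a common factor so that their sum is $1/2$. In both cases

$$\pi_iR_i^p\le w_i,\qquad\sum_{i\in I}\pi_i\le\frac12,\qquad\sum_{i\in I}\pi_iz_i^q\ge\eta. \tag{4.11}$$

Do this in every block. Let $\{\zeta_i\}$ be independent, with $\zeta_i=0$ for $i<N_1$ and otherwise

$$P(\zeta_i=R_i)=P(\zeta_i=-R_i)=\pi_i/2,\qquad P(\zeta_i=0)=1-\pi_i.$$

Let $\mathcal F_i$ be generated by $\{\zeta_l:l<i\}$. Take $h\equiv1$ if (4.2) holds, and $h=1_{[0,1)}$ otherwise. Put

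$$B_i=0,\qquad Z_i=a_i^{-1}\zeta_ih(r_i)\hat e.$$

If $a_i=0$, then $\zeta_i=0$ and we put $Z_i=0$.

By (4.11), A3(ii) holds. If $p>2$, then $E\zeta_i^2\le w_i\le\kappa_i$ because $R_i\ge1$, and $(1+r)^2g(r)$ is bounded away from 0 where $h(r)=1$. So A3(iii) holds for a suitable $K$, and the process is admissible. Under (4.2) its noise terms are independent and symmetric.

Assume that this process converges to 0 in $L^q$. Then $P(r_i<1)\ge1/2$ for all $i\in I$, provided $j$ is large. The events

$$G_i=\{r_i<1,\ \ \zeta_i\ne0,\ \ r_{i+1}\ge R_i,\ \ \zeta_l=0\text{ for }i<l<n\},\qquad i\in I,$$

are disjoint. When $r_i<1$, at least one of the two values $\zeta_i=\pm R_i$ gives $r_{i+1}\ge R_i$. By independence and (4.11),

$$P(G_i)\ge\frac12\cdot\frac{\pi_i}2\cdot\frac12=\frac{\pi_i}8.$$

On $G_i$ we have $r_{l+1}=(1-\lambda a_lg(r_l))r_l$ for $i<l<n$. By (3.1) and the inequality $-\log(1-u)\le2u$ for $0\le u\le1/2$,

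$$\int_{r_{l+1}}^{r_l}\tau(u)\frac{du}u\le2\lambda a_l=ca_l.$$

Summing over $l$, we get

$$\int_{r_n}^{r_{i+1}}\tau(u)\frac{du}u\le c(t_n-t_{i+1})=\int_{z_i}^{R_i}\tau(u)\frac{du}u.$$

Since $r_{i+1}\ge R_i$, this forces $r_n\ge z_i$ on $G_i$. Therefore

$$E\big[r_n^q\,1_{\{r_n\ge1\}}\big]\ge\frac18\sum_{i\in I}\pi_iz_i^q\ge\frac\eta8$$

for $n=N_{j+1}$ and all large $j$. This contradicts convergence in $L^q$, also when $q=0$. Thus (a) implies (4.3), and the last assertion of the Theorem is proved as well. ∎

Combining the Theorem with Lemma 3 gives the following two results.

**Corollary 1.** *Fix steps satisfying (1.1), a profile $\tau$, $p>1$ and $0\le q\le p$. Condition (2.7) is necessary and sufficient for the following property: whenever $\{a_n\gamma_n\}$ and $\{a_n^p\delta_n\}$ are negligible, every admissible process converges to 0 in $L^q$.*

*If (2.7) fails, then for suitable nonincreasing steps there is an admissible process with $\gamma_n\equiv0$ and $\delta_n\equiv1$ which does not converge to 0 in $L^q$.*

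**Corollary 2.** *Assume A1 with $\tau$ unbounded. Every admissible process converges to 0 in $L^p$ if and only if $\{a_n\gamma_n\}$ is negligible and $\sum a_n^p\delta_n<\infty$.*

In the sufficiency part of Corollary 1, $\{\kappa_n\}$ in A3(iii) may be replaced by any negligible sequence. To see this, add that sequence to $\{w_n\}$ at the indices where $a_n>0$.

**Remark 3.** To recover Theorem A, take $\tau\equiv1$, $p=q=2$ and

$$B_n=M_n(X_n)-M(X_n)+E[\xi_n|\mathcal F_n],\qquad Z_n=\xi_n-E[\xi_n|\mathcal F_n].$$

Then A2 holds, A3 holds with $\beta_n+\gamma_n$ in place of $\gamma_n$, and Corollary 1 applies.

**Remark 4.** Let $p=2$, $q=0$, and $\tau(r)=r^2/(\log r)^b$ for large $r$. At infinity, A2(ii) asks only for $\langle x,M(x)\rangle\ge\lambda(\log\|x\|)^b$, so $\|M(x)\|$ may tend to 0. The integral in (2.7) converges exactly when $b>1$. For $b=1$, the Theorem and Lemma 3(iii) give a process which does not converge to 0 in probability, although it has nonincreasing steps, no bias, and independent symmetric noise of variance at most 1.

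**Remark 5.** The Theorem also decides the cases between Corollaries 1 and 2. Let $\tau(r)=(1+r)^\beta$ with $\beta>0$, and put $\mu=(p-q)/\beta$. By Lemma 3.0, $k(s)$ lies between two positive multiples of $(1+s)^{-\mu}$. For $a_n=n^{-\alpha}$, $0<\alpha<1$, and constant $\delta_n>0$, condition (4.3) becomes

$$p\alpha+(1-\alpha)\mu>1. \tag{4.12}$$

Indeed, for $\mu=0$ this is summability. For $0<\mu<1$, the indices $i>n/2$ contribute a quantity of exact order $n^{1-p\alpha-(1-\alpha)\mu}$. The other indices contribute $O\big(n^{-(1-\alpha)\mu}\sum_{i\le n}i^{-p\alpha}\big)$, which tends to 0 under (4.12). For $\mu\ge1$ both conditions hold, by comparison with an exponent slightly below 1.

For example, $\beta=1$ admits bounded maps such as $M(x)=x/(1+\|x\|)$. With these steps, negligible $\{a_n\gamma_n\}$ and $p\ge2$, the whole class converges in mean square exactly when $p>3-2\alpha$.
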